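# On the Optimal Load of Coded Distributed Computing on Rings with a Prescribed File Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coded distributed computing on a ring of $N$ nodes with broadcast distance $d$, when the file placement is given and cannot be designed. For every placement and every assignment of output functions, we show that the optimal communication load, over all codes including nonlinear and interactive ones, equals the value of a routing linear program up to an explicit additive term. For all-to-all computing with $N$ files and computation load $r$, this term is $N-r$, and it is negligible for every placement when $dr=o(N)$. The converse assigns a family of sliding windows to each intermediate value, and it can exceed the cut-set bound by a factor of order $\log N$.

We determine the load exactly in two cases. The first is $d=1$, when every copy of a file is adjacent to another copy. The second is all-to-all computing under shift-invariant placements whose copies form runs of at least $2d$ nodes and whose mean delivery distance is at least $d$. The latter includes the cyclic placement with $2d\le r\le N-4d+2$. We also show that a uniformly random placement has optimal all-to-all load $(1+o(1))N^2/(4d(r+1))$ with high probability when $dr=o(N)$.

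## I. Introduction

Exchanging intermediate values (IVs) is often the slowest part of a distributed computation. Li *et al.* [2] showed that, on a shared link, mapping each file at $r$ well-chosen nodes allows coding to reduce this traffic by a factor of $r$. Later work treated placements and function assignments that are fixed in advance [3], and networks built from switches [4].

Huang, Cheng, Wan, Sun and Wu [1] introduced a ring model in which a broadcast reaches the nodes within distance $d$. Using reverse carpooling [5], [6], they determined the all-gather load to within one transmission per node. For all-to-all computing under the cyclic placement they found the asymptotically optimal load, and the exact load for $d=1$, $r\ge2$. They also designed placements for $d=1$, $r\ge N/2$, and proved a cut-set bound of about $N^2/(8dr)$ that holds for all placements.

These results concern placements chosen by the designer. In a satellite ring or a replicated file system, however, the data may be in place before the job arrives. We therefore ask: *what is the optimal load of a given placement, and can any code make better use of the copies than routing with reverse carpooling does?* As noted in [1], the familiar factor-two bounds on coding gain do not cover replicated sources. Cut-set bounds cannot settle the question either, because an irregular placement creates traffic at many length scales, while a cut captures essentially one.

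Our contributions are as follows.

- For every placement and function assignment, we characterize the optimal normalized communication load (NCL) by a linear program, up to an explicit additive term. For all-to-all computing, the relative error is at most $8dr/N$. There is no error when $d=1$ and every copy of a file is adjacent to another copy.
- We prove a converse that accounts for all length scales together. On some placements it is tight while the cut-set bound is too small by a factor $\Omega(\log N)$. It also gives the first-order optimal all-to-all NCL of random placement when $dr=o(N)$.
- For all-to-all computing, we meet the converse exactly for shift-invariant placements with runs of at least $2d$ copies and mean delivery distance at least $d$. For the cyclic placement with $d\ge2$ and $2d\le r\le N-4d+2$, this strictly improves the scheme of [1].

The closest network coding results give each message a single source. Routing is optimal for multiple unicast on bidirectional rings [7], and for unicast and broadcast sessions on undirected rings [8]. Capacity is also known for lines with node constraints [9] and with certain broadcast channels [10]. In general undirected networks, by contrast, coding can beat routing for multiple unicast [11]. Our converse allows each message an arbitrary set of sources.

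The converse uses three known ideas: pricing links [12], conditioning on messages in a chosen order [13], and following information one transmission at a time [14], [15]. Its new ingredient is the assignment of an antichain of windows to each message.

Section II gives the model and Section III states the results. Sections IV and V describe the two schemes, and Section VI concludes. The converse and the remaining calculations are in the appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Nodes are integers modulo $N$, increasing clockwise. Entropies use base $q$.

## II. Problem Formulation

### A. System Model

We use the network of [1], with $N\ge3$ nodes and broadcast distance $1\le d\le\lfloor N/2\rfloor$. Mapping the files produces finitely many IVs, which are independent and uniform over $\mathbb F_q^B$. Each IV has a nonempty set of *holders*, the nodes that store its file. Its *requesters* are the other nodes that need it for an output function. An *instance* is any choice of holders and requesters for the IVs.

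At each of finitely many clock ticks $\tau$, node $k$ broadcasts a predetermined number $l_k^{(\tau)}$ of symbols to nodes $k\pm1,\dots,k\pm d$. These symbols may be any function of its own IVs and its earlier receptions. At the end, every requester must recover its IVs without error.

**Definition 1** (NCL). The NCL of a scheme is $T=\frac1{NB}\sum_{k,\tau}l_k^{(\tau)}$. For a given instance, $T^\star$ is the infimum of $T$ over all $B$ and all schemes.

The two problems of [1] have $N$ files, with file $i$ stored on a set $\mathcal S_i$. The computation load is $r=\frac1N\sum_i|\mathcal S_i|$, and we assume $r<N$.

1. *All-gather:* each file yields one IV, which every node needs.
2. *All-to-all:* file $i$ yields IVs $v_i^1,\dots,v_i^N$, and only node $k$ needs $v_i^k$.

A placement is *shift-invariant* if $\mathcal S_i=\mathcal S+i$ for a fixed set $\mathcal S$. It is *cyclic* if, in addition, $\mathcal S$ consists of $r$ consecutive nodes. All loads quoted from [1] are normalized as in Definition 1.

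### B. Preliminary

*1) Reverse carpooling:* Suppose a node relays one packet in each direction, and the receivers on each side already know the packet moving away from them. One broadcast of the sum then serves both directions [5], [6].

*2) Routing between copies:* A *gap* of an IV is an interval $(a,b)$ between consecutive holders, where $a<b\le a+N$. Its length is $b-a$. A *task* is an IV together with one of its gaps that contains requesters $t_1<\dots<t_p$, with $p\ge1$. Put $t_0=a$ and $t_{p+1}=b$.

For $0\le i\le p$, *split $i$* serves the task by a clockwise route from $a$ to $t_i$ and a counterclockwise route from $b$ to $t_{i+1}$. Routes of length zero are omitted.

**Definition 2** (Routing). A *routing* chooses, for each task, fractions $\theta_0,\dots,\theta_p\ge0$ with sum one, and serves a fraction $\theta_i$ of the IV by split $i$. Let $R_k$ and $L_k$ be the total amounts, in units of one IV, that it sends from $k$ to $k+1$ and from $k$ to $k-1$. Define

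$$
\Delta=\frac1N\min\sum_k(R_k+L_k),\qquad
\Lambda=\frac1N\min\sum_k\max\{R_k,L_k\},\qquad
\kappa=\frac1N\sum_{\text{tasks}}\min\{p,2\},
$$

where both minima are over routings.

The quantity $\Lambda$ is the value of a linear program, and $\Delta/2\le\Lambda\le\Delta$. None of the three quantities depends on $d$.

For all-gather computing, $\Delta=N-r$. For all-to-all computing, $\Delta$ is attained by *nearest-holder routing*, in which we divide ties equally. Since $\sum_{j=1}^{g-1}\min\{j,g-j\}=\lfloor g^2/4\rfloor$, all-to-all computing has

$$
\kappa=N-r,\qquad \Delta=\frac1N\sum_{i=1}^N\ \sum_{\text{gaps of }\mathcal S_i}\left\lfloor\frac{g^2}{4}\right\rfloor, \tag{1}
$$

where $g$ is the length of the gap. If the placement is shift-invariant, nearest-holder routing gives $R_k=L_k=\Delta/2$ for every $k$, so $\Lambda=\Delta/2$.

## III. Main Results

We begin with converse and achievable bounds that hold for every instance.

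**Theorem 1.** *For every instance and every broadcast distance $d$,*

$$
T^\star\ge\max\left\{\frac{\Delta}{2d},\ \frac{\Lambda-(d-1)\kappa}{d}\right\}.
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every instance and every $d$, we have $T^\star\le\Lambda/d+\kappa$, and hence*

$$
\left|T^\star-\frac{\Lambda}{d}\right|\le\kappa .
$$

*If $d=1$ and every holder of an IV is adjacent to another holder of that IV, then $T^\star=\Lambda$.*

*Proof.* The schemes are in Section IV-B, and the lower bounds come from Theorem 1. ∎

For all-gather computing, Theorem 1 recovers the bound $(N-r)/(2d)$ of [1]. For all-to-all computing, the two theorems determine the load to first order whenever $dr=o(N)$.

**Corollary 1.** *For all-to-all computing under any placement,*

$$
\left|T^\star-\frac\Lambda d\right|\le N-r\le\frac{8dr}{N}\,T^\star .
$$

*Proof.* There are $rN$ gaps in (1), and their total length is $N^2$. The inequality $\lfloor g^2/4\rfloor\ge(g^2-1)/4$ and Cauchy–Schwarz give $\Delta\ge(N^2-r^2)/(4r)$. Thus $T^\star\ge N(N-r)/(8dr)$ by Theorem 1. Now apply Theorem 2. ∎

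**Remark 1** (Uncoded schemes). Plain forwarding serves a route of length $\ell$ with $\lceil\ell/d\rceil$ broadcasts. It therefore achieves an NCL of at most

$$
\frac{\Delta+(d-1)\kappa}{d}\le2T^\star+\left(1-\frac1d\right)\kappa .
$$

So the coding gain is at most $2$ for every instance with $d=1$, and at most $2+8dr/N$ for every all-to-all instance. Some restriction on $d$ is necessary, since $d=\lfloor N/2\rfloor$ gives the shared link of [2].

**Corollary 2.** *Consider all-to-all computing in which $\mathcal S_1,\dots,\mathcal S_N$ are independent, uniformly random sets of $r$ nodes. If $N\to\infty$ and $dr=o(N)$, then with probability tending to one,*

$$
T^\star=(1+o(1))\,\frac{N^2}{4d(r+1)} .
$$

*Proof.* See Appendix B. ∎

**Remark 2.** Suppose $r\mid N$ and $dr=o(N)$. By (1) and Corollary 1, the shift-invariant placement with equally spaced copies has load $(1+o(1))N^2/(8dr)$, which meets the placement-independent bound of [1]. Random placement thus costs asymptotically $2r/(r+1)$ times as much as the best placement. In both cases replication gives a multiplicative gain, whereas its gain under the cyclic placement is additive [1].

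The next result removes the additive term for general $d$. A *run* of $\mathcal S$ is a maximal set of consecutive nodes in $\mathcal S$. Note that $\Delta/(N-r)$ is the mean distance from a requester to its nearest holder.

**Theorem 3.** *Consider all-to-all computing under a shift-invariant placement. If every run of $\mathcal S$ has at least $2d$ nodes and $\Delta\ge d(N-r)$, then*

$$
T^\star=\frac{\Delta}{2d}=\frac1{2d}\sum_{\text{gaps of }\mathcal S}\left\lfloor\frac{g^2}4\right\rfloor .
$$

*Proof.* The scheme is in Section V-B, and the converse is Theorem 1. ∎

**Corollary 3.** *For all-to-all computing under the cyclic placement with $2d\le r\le N-4d+2$,*

$$
T^\star=\frac1{2d}\left\lfloor\frac{(N-r+1)^2}{4}\right\rfloor .
$$

*Proof.* The only gap of length greater than one has $g=N-r+1\ge4d-1$. Hence $\Delta\ge(g-1)(g+1)/4\ge d(N-r)$, and Theorem 3 applies. ∎

The converse in Corollary 3, and the case $d=1$, are due to [1]. The scheme of [1] has load at least $\frac{(N-r)^2}{8d}+\frac{N-r}{4}$ in this range. Corollary 3 shows that the optimal second term is $\frac{N-r}{4d}$.

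Finally, we compare Theorem 1 with the cut-set bound. For a node set $\mathcal X$, let $\partial\mathcal X$ be the set of outside nodes within distance $d$ of it. Let $m(\mathcal X)$ be the number of files stored nowhere in $\mathcal X$. The all-to-all cut-set bound $T_{\rm cut}$ is the minimum of $\frac1N\sum_kx_k$ over $x\ge0$, subject to

$$
\sum_{k\in\partial\mathcal X}x_k\ge|\mathcal X|\,m(\mathcal X)\qquad\text{for all }\mathcal X. \tag{2}
$$

**Theorem 4.** *For $d=1$ and infinitely many $N$, there is a shift-invariant all-to-all instance with $T^\star=\Delta/2$ and $T^\star/T_{\rm cut}=\Omega(\log N)$.*

*Proof.* See Appendix C. ∎

## IV. Coded Transmission for Arbitrary Placements

This scheme spreads each route evenly over the nodes that it passes, and applies reverse carpooling at all of them.

### A. An Illustrative Example

Let $d=2$, and suppose that nodes $0$ and $7$ of a large ring exchange one IV each. Both first broadcast their IVs uncoded. One half of the clockwise IV is then relayed by nodes $1,3,5$, and the other half by nodes $2,4,6$. The counterclockwise IV is treated symmetrically.

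Each of the six relays handles half an IV in each direction. With pipelining, it broadcasts the sum of the two halves. The total cost approaches $2+6/2=5$ IVs, compared with $8$ for plain forwarding.

### B. General Scheme

Choose a rational routing that attains $\Lambda$, and let $n$ be a common denominator of its fractions. For each task, cut the IV into $nd$ equal *streams*, each consisting of $G$ equal pieces. Assign $nd\theta_i$ streams to split $i$. On each route, divide the assigned streams equally into classes $u\in[d]$. We describe clockwise routes; counterclockwise routes are their mirror images.

*Phase 1.* The first node of each route broadcasts the route's streams uncoded. This contributes at most $\kappa$ to the NCL.

*Phase 2.* On a route from $a$ to $e$, a stream of class $u$ is relayed by the nodes $k=a+u,\ a+u+d,\ a+u+2d,\dots$ with $k<e$. Relay $k$ handles piece $z\in[G]$ at tick $z+k-a$. At each tick, a node concatenates its clockwise pieces and, separately, its counterclockwise pieces. It pads the shorter vector with zeros and broadcasts their sum.

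*Decoding.* We prove the following invariant, together with its mirror image, by induction over the ticks:

> When node $k$ relays a clockwise piece, nodes $k-d,\dots,k$ know the piece beforehand, and nodes $k+1,\dots,k+d$ know it afterwards.

If $k$ is the first relay, the first assertion follows from Phase 1. Otherwise it follows from the second assertion for relay $k-d$, which handled the piece earlier. The mirror image of the first assertion says that nodes $k+1,\dots,k+d$ know every counterclockwise piece in the current broadcast of $k$. They subtract these pieces and recover the clockwise ones, which proves the second assertion.

Nodes $a+1,\dots,a+d$ learn the stream in Phase 1. Every later node $j\le e$ has a relay of the stream among $j-d,\dots,j-1$. Hence all requesters are served.

*Load.* A node in the interior of a route relays exactly one class. Node $k$ therefore relays at most $nR_k$ clockwise streams and at most $nL_k$ counterclockwise streams. A piece has $B/(ndG)$ symbols, and Phase 2 lasts at most $G+N$ ticks. Thus

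$$
T\le\kappa+\frac{G+N}{G}\cdot\frac{\Lambda}{d}.
$$

Letting $G\to\infty$ gives $T^\star\le\Lambda/d+\kappa$.

*Modification for $d=1$.* Suppose that every holder is adjacent to another holder. If a clockwise route starts at $a$, then $a+1$ is not a holder, so $a-1$ is one. The invariant therefore holds with $a$ itself as the first relay, and Phase 1 can be omitted. Node $k$ now relays exactly $nR_k$ and $nL_k$ streams in the two directions. This gives $T^\star\le\Lambda$.

## V. Coded Transmission for Shift-Invariant Placements

To attain $\Delta/(2d)$, we must avoid both the uncoded first hop and the waste in a last hop shorter than $d$. We do so by also mixing packets that travel in the same direction. The decoding is related to the successive decoding that [1] uses for all-gather computing.

### A. An Illustrative Example

Let $N=10$, $r=4$ and $d=2$, with file $a$ stored at nodes $a-3,\dots,a$. In three ticks, node $k$ sends the clockwise packets

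$$
v_{k+1}^{k+2}+v_k^{k+3},\qquad v_k^{k+2},\qquad v_{k-1}^{k+2},
$$

each added to its counterclockwise mirror image. Nodes $k-1$ and $k-2$ store files $k-1$, $k$ and $k+1$, so they can remove the clockwise packets. By symmetry, nodes $k+1$ and $k+2$ can remove the counterclockwise ones.

Node $j$ decodes as follows.

1. From the first packet of node $j-1$ it obtains $v_{j-1}^{j+2}$, which it must send at the third tick.
2. The last two packets of node $j-2$ are $v_{j-2}^j$ and $v_{j-3}^j$.
3. The first packet of node $j-2$ is $v_{j-1}^j+v_{j-2}^{j+1}$. Subtracting the third packet of node $j-1$ leaves $v_{j-1}^j$.

The other three IVs of node $j$ arrive from the opposite side. The NCL is $3=\Delta/(2d)$, whereas the scheme of [1] needs $4$.

### B. General Scheme

Cut each IV into $2d$ streams of $G$ pieces. Each piece is an element of an extension field $\mathbb F$ of $\mathbb F_q$, chosen below. Use nearest-holder routing. We again describe only the clockwise direction.

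By shift invariance, every node $a$ is the start of $M=d(N-r)$ clockwise streams, with route lengths $\ell_1,\dots,\ell_M$ that do not depend on $a$. Clockwise routes carry half of the total distance, so

$$
\sum_{h=1}^M\ell_h=d\Delta .
$$

The second hypothesis of Theorem 3 says that $M\le\Delta$.

Let $P_{a,h}(z)$ be piece $z$ of stream $h$ starting at $a$, and set it to zero for $z\notin[G]$. Since $a$ is the last node of a run of holders, nodes $a-2d+1,\dots,a$ know this stream from the start.

*Encoding.* At tick $\tau$, node $k$ forms

$$
C_k(\tau)=\sum_{h=1}^M\ \sum_{u=1-d}^{\ell_h-d}\mathbf c_{k,h,u}\,P_{k-u,h}(\tau-u)\ \in\mathbb F^{\Delta}, \tag{3}
$$

where the $\mathbf c_{k,h,u}\in\mathbb F^\Delta$ are coefficient vectors. It broadcasts $C_k(\tau)+C'_k(\tau)$, where $C'_k(\tau)$ is the counterclockwise analogue. Both vectors vanish for $\tau<2-d$, so we number the ticks from $2-d$.

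*Choice of coefficients.* Node $j$ will decode from the $d$ vectors

$$
C_{j-i}(\tau+1-i),\qquad i\in[d]. \tag{4}
$$

Substituting $w=u+i$ in (3) shows that these involve only pieces $P_{j-w,h}(\tau+1-w)$ with $2-d\le w\le\ell_h$. Node $j$ holds those with $w\le0$. There remain $\sum_h\ell_h=d\Delta$ unknowns, indexed by the pairs $(h,w)$ with $1\le w\le\ell_h$, and there are $d\Delta$ equations.

The matrix of this system does not depend on $\tau$. It has $d$ blocks of $\Delta$ rows. Call $e=\ell_h-w$ the *remaining distance* of column $(h,w)$. In block $i$, this column contains $\mathbf c_{j-i,h,w-i}$ if $i\ge d-e$, and zero otherwise. Regard the coefficients as indeterminates. The nonzero entries of the matrix are then distinct indeterminates.

Sort the columns by increasing $e$. Match the first $\Delta$ columns to the rows of block $d$, the next $\Delta$ to the rows of block $d-1$, and so on. Each value of $e$ occurs at most $M\le\Delta$ times. A column with remaining distance $e$ is therefore among the first $(e+1)\Delta$ columns, and is matched to a block $i\ge d-e$. All matched entries are nonzero, so the determinant is a nonzero polynomial.

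As in [16], for a sufficiently large $\mathbb F$ we can choose coefficients at which the product of these determinants, over all nodes and both directions, is nonzero. Every system (4) is then invertible.

*Decoding.* We prove the following statement, together with its mirror image, by induction on $\tau$:

> Before tick $\tau$, every node $j$ knows $P_{j-w,h}(\sigma-w)$ for all $\sigma\le\tau$, all $h$, and all $w$ with $1-2d\le w\le\ell_h$.

For $w\le0$, node $j$ is a holder. For $w\ge1$ and $\tau=2-d$, the pieces are zero. This proves the base case.

Assume the statement for $\tau$. Then each node $k-i$ with $0\le i\le d$ can compute $C_k(\tau)$: for the term with index $u$ in (3), take $w=u-i$ and $\sigma=\tau-i$. By symmetry, each node $k+i$ with $0\le i\le d$ can compute $C'_k(\tau)$. Hence node $k$ can form its broadcast, and nodes $k+1,\dots,k+d$ can extract $C_k(\tau)$ from it.

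After tick $\tau$, node $j$ thus has all the vectors in (4). Solving the system proves the statement for $\tau+1$. Taking $w=\ell_h$ shows that every stream reaches its requester.

*Load.* The broadcasts vanish outside a range of at most $G+N$ ticks. Each broadcast has $\Delta$ elements of $\mathbb F$, and an IV has $2dG$. Therefore

$$
T\le\frac{G+N}{G}\cdot\frac{\Delta}{2d}.
$$

Letting $G\to\infty$ proves the achievability in Theorem 3.

## VI. Concluding Remarks and Future Directions

For all-to-all computing with $dr=o(N)$, routing with reverse carpooling is first-order optimal under every placement, although cut-set bounds cannot show this. Two questions remain open. We have removed the additive term only in the cases covered by Theorems 2 and 3, so the exact load of a general placement is undetermined even for $d=1$. Also, when $dr$ is of order $N$ or larger, the additive term can dominate, and coded multicasting must be taken into account.

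## Appendix A: A Lower Bound on NCL for Every Instance

We first consider a *wired* ring, with point-to-point links $k\to k\pm1$. A protocol is a finite sequence of messages $Z_1,\dots,Z_n$, with predetermined links and lengths. Each message is a function of the sender's IVs and earlier receptions.

Charge $\alpha_k\ge0$ per symbol on link $k\to k+1$, and $\beta_k\ge0$ per symbol on link $k\to k-1$. The cheapest routing has cost

$$
W(\alpha,\beta)=\min\sum_k(\alpha_kR_k+\beta_kL_k)
=\sum_{\text{tasks}}\ \min_{0\le i\le p}\left(\sum_{k=a}^{t_i-1}\alpha_k+\sum_{k=t_{i+1}+1}^{b}\beta_k\right). \tag{5}
$$

**Lemma 1.** *Every protocol that serves all requesters on the wired ring has total charge at least $B\,W(\alpha,\beta)$.*

*Proof.* For a fixed protocol, both sides are continuous and homogeneous in the prices. We may therefore assume that the prices are integers.

Draw the nodes on a circle. For each $k$, put $\alpha_k$ *left marks* in the open segment $(k,k+1)$ and $\beta_k$ *right marks* in the open segment $(k-1,k)$, all at distinct points. The cost of split $i$ in (5) is then the number of left marks in $(a,t_i)$ plus the number of right marks in $(t_{i+1},b)$.

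*Step 1: Windows.* Fix a task, and let $c$ be its minimum cost in (5). Split $p$ shows that $(a,t_p)$ contains at least $c$ left marks. Split $0$ shows that $(t_1,b)$ contains at least $c$ right marks. Let $x_1<\dots<x_c$ be the first $c$ left marks of the gap, and let $y_1<\dots<y_c$ be its last $c$ right marks.

We claim that, for each $j\in[c]$, some requester $t$ satisfies $x_j<t<y_j$. Choose $i$ with $t_i<x_j<t_{i+1}$. Since $x_j<t_p$, the node $t_{i+1}$ is a requester. If $y_j<t_{i+1}$, then $(a,t_i)$ has at most $j-1$ left marks and $(t_{i+1},b)$ has at most $c-j$ right marks. Split $i$ would then cost at most $c-1$, a contradiction. So $t=t_{i+1}$ works.

Call the arcs $[x_j,y_j]$ *windows* of the IV, and repeat the construction for every task. The windows have three properties.

- (a) Each window of an IV contains a requester of that IV and none of its holders.
- (b) No window of an IV contains another window of the same IV. Within a task both endpoints strictly increase, and different tasks of an IV occupy disjoint gaps.
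- (c) The number of pairs consisting of an IV and one of its windows is $W(\alpha,\beta)$.

*Step 2: A potential.* For each arc $J$ that is a window of some IV, define:

- $\mathcal A(J)$, the set of IVs that have $J$ as a window;
- $\mathcal B(J)$, the set of IVs that have a window properly contained in $J$;
- $U_J^s$, the IVs held by nodes in $J$, together with the messages among $Z_1,\dots,Z_s$ that those nodes receive.

By (b), the sets $\mathcal A(J)$ and $\mathcal B(J)$ are disjoint. By definition,

$$
J\subsetneq J'\quad\Longrightarrow\quad\mathcal A(J)\cup\mathcal B(J)\subseteq\mathcal B(J'). \tag{6}
$$

Let

$$
\Phi_s=\sum_JH\big(\mathcal A(J)\mid\mathcal B(J),U_J^s\big).
$$

By (a) and (b), no IV in $\mathcal A(J)$ appears in the conditioning when $s=0$. Independence and (c) then give $\Phi_0=B\,W(\alpha,\beta)$. By (a) and the decoding requirement, $\Phi_n=0$. It remains to show that each message lowers the potential by at most its charge.

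*Step 3: One message.* Suppose that $Z_s$ is sent on $k\to k+1$. The term of $J$ does not change if $k+1\notin J$. It also does not change if $k\in J$, because $Z_s$ is then a function of $U_J^{s-1}$. Every other window contains $k+1$ but not $k$, so it starts at one of the $\alpha_k$ left marks in $(k,k+1)$.

The windows that start at a given mark form a chain $J_1\subsetneq J_2\subsetneq\cdots$. Put $K_h=(\mathcal B(J_h),U_{J_h}^{s-1})$. By (6), $K_{h+1}$ determines $(K_h,\mathcal A(J_h))$, and so

$$
H(Z_s\mid K_{h+1})\le H(Z_s\mid K_h,\mathcal A(J_h)).
$$

The total decrease along the chain therefore telescopes:

$$
\sum_hI\big(Z_s;\mathcal A(J_h)\mid K_h\big)
=\sum_h\Big[H(Z_s\mid K_h)-H\big(Z_s\mid K_h,\mathcal A(J_h)\big)\Big]\le H(Z_s).
$$

Summing over the marks gives $\Phi_{s-1}-\Phi_s\le\alpha_kH(Z_s)$.

If $Z_s$ is sent on $k\to k-1$, the affected windows end at one of the $\beta_k$ right marks in $(k-1,k)$. Windows with a common end also form a chain, so $\Phi_{s-1}-\Phi_s\le\beta_kH(Z_s)$.

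Since $H(Z_s)$ is at most the length of $Z_s$, summing over $s$ proves the lemma. ∎

**Remark 3.** By convex separation, Lemma 1 says that the link loads of any code on a wired ring dominate those of some routing, however the sources are replicated. This already fails on a star with three leaves. Let each leaf request an IV held by the other two. Routing needs six link uses. Coding needs only five: one leaf sends the sum of its two IVs through the center to the other leaves, and the third IV is routed.

*Proof of Theorem 1.* Take a broadcast scheme with NCL $T$. Simulate each broadcast on the wired ring by forwarding it over $d$ links in each direction. A symbol broadcast by node $k$ is then charged

$$
\sum_{u=0}^{d-1}(\alpha_{k+u}+\beta_{k-u}). \tag{7}
$$

With all prices equal to one, (7) equals $2d$ and $W=N\Delta$. Lemma 1 gives $2dT\ge\Delta$, which is the first bound.

For the second bound, the minimax theorem gives

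$$
N\Lambda=\min_{\text{routings}}\ \max_{\gamma\in[0,1]^N}\sum_k\big(\gamma_kR_k+(1-\gamma_k)L_k\big)=\max_{\gamma\in[0,1]^N}W(\gamma,1-\gamma).
$$

Take a maximizing $\gamma$, and set $\alpha_k=\gamma_{k-d+1}$ and $\beta_k=1-\gamma_k$. Then (7) equals $d$ for every $k$.

Shifting an interval of indices by $d-1$ lowers the sum of $\gamma$ over it by at most $d-1$. There are at most $N\kappa$ tasks, so (5) gives

$$
W(\alpha,\beta)\ge W(\gamma,1-\gamma)-(d-1)N\kappa=N\big(\Lambda-(d-1)\kappa\big).
$$

Lemma 1 now yields $dT\ge\Lambda-(d-1)\kappa$. ∎

## Appendix B: The Optimal NCL Under Random Placement

Use nearest-holder routing. By rotational and reflection symmetry, all the $R_k$ and $L_k$ have the same mean $\mu$.

The probability that $s$ given nodes all miss a given file is

$$
\pi(s)=\binom{N-s}{r}\Big/\binom Nr\le(1-r/N)^s,
$$

where we set $\pi(s)=0$ for $s>N-r$. The distance from a node to the nearest copy exceeds $s$ with probability $\pi(2s+1)$. Since $\sum_k(R_k+L_k)$ is the sum of $N^2$ such distances,

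$$
\mu=\frac N2\sum_{s\ge0}\pi(2s+1).
$$

The sequence $\pi$ is nonincreasing, with $\pi(0)=1$ and $\sum_{s\ge0}\pi(s)=(N+1)/(r+1)$. Its sums over even and odd indices differ by at most one. Hence

$$
\mu=\frac{N^2}{4(r+1)}+O(N).
$$

The files contribute independently to $R_k$. A file contributes at most the distance from $k$ to its first holder strictly clockwise of $k$. That distance exceeds $s$ with probability $\pi(s)\le(1-r/N)^s$, so its second moment is at most $2N^2/r^2$. Thus $\operatorname{Var}R_k\le2N^3/r^2$, and the same holds for $L_k$.

It follows that $D=\frac1N\sum_k(|R_k-\mu|+|L_k-\mu|)$ has mean $O(N^{3/2}/r)$. By Theorems 1 and 2,

$$
\mu-D\le\frac\Delta2\le dT^\star\le\Lambda+dN\le\mu+D+dN .
$$

Therefore

$$
\mathbb E\left|\frac{4d(r+1)}{N^2}\,T^\star-1\right|=O\!\left(\frac1{\sqrt N}+\frac{dr}{N}\right),
$$

and Markov's inequality proves Corollary 2. ∎

## Appendix C: The Gap to the Cut-Set Bound

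Fix $h\ge1$. Let $\mathcal S$ consist of runs of two nodes, separated by $4^{h-j}$ gaps of length $2^j$ for each $j\in[h]$, in any order. Then

$$
N=\sum_{j=1}^h4^{h-j}(2^j+1)<2\cdot4^h,\qquad\Delta=h\,4^{h-1}.
$$

For $d=1$, the condition $\Delta\ge N-r$ holds automatically. Theorem 3 gives $T^\star=\Delta/2=h4^h/8$.

An arc $\mathcal X$ of $s$ nodes has $m(\mathcal X)=\sum_{\text{gaps of }\mathcal S}(g-s)_+$. Hence

$$
|\mathcal X|\,m(\mathcal X)\le s\sum_{j:\,2^j>s}4^h2^{-j}<2\cdot4^h .
$$

Now let $\mathcal X$ be any proper nonempty node set, with maximal arcs $\mathcal X_1,\dots,\mathcal X_p$. Then $|\partial\mathcal X|\ge p$, and

$$
|\mathcal X|\,m(\mathcal X)\le\sum_{i=1}^p|\mathcal X_i|\,m(\mathcal X_i)<2\cdot4^h\,|\partial\mathcal X| .
$$

The constant vector $x_k=2\cdot4^h$ therefore satisfies (2). Thus $T_{\rm cut}\le2\cdot4^h$, and $T^\star/T_{\rm cut}\ge h/16=\Omega(\log N)$. This proves Theorem 4. ∎

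## References

[1] Z. Huang, M. Cheng, K. Wan, Q. T. Sun, and Y. Wu, "On the optimality of coded distributed computing for ring networks," arXiv:2507.00091.

[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[3] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[4] K. Wan, M. Ji, and G. Caire, "Topological coded distributed computing," arXiv:2004.04421.

[5] Y. Wu, P. A. Chou, and S.-Y. Kung, "Information exchange in wireless networks with network coding and physical-layer broadcast," in *Proc. CISS*, 2005.

[6] M. Effros, T. Ho, and S. Kim, "A tiling approach to network code design for wireless networks," in *Proc. IEEE ITW*, 2006.

[7] S. A. Savari and G. Kramer, "The multimessage unicast capacity region for bidirectional ring networks," in *Proc. IEEE ISIT*, 2006.

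[8] S. M. S. Tabatabaei Yazdi, S. A. Savari, G. Kramer, K. Carlson, and F. Farnoud, "On the multimessage capacity region for undirected ring networks," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[9] S. M. S. Tabatabaei Yazdi, S. A. Savari, and G. Kramer, "Network coding in node-constrained line and star networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[10] G. Kramer and S. M. S. Tabatabaei Yazdi, "Network coding for line networks with broadcast channels," *Entropy*, vol. 14, no. 10, 2012.

[11] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367.

[12] Z. Li and B. Li, "Network coding: The case of multiple unicast sessions," in *Proc. Allerton Conf.*, 2004.

[13] G. Kramer and S. A. Savari, "Edge-cut bounds on network coding rates," *J. Netw. Syst. Manage.*, vol. 14, no. 1, 2006.

[14] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

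[15] S. Liu, Z. Li, and B. Li, "A transcript inequality and a contraction bound for undirected multiple-unicast networks," arXiv:2612.30597.

[16] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.
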